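# THE QUADRATIC REGRET LAW FOR SPARSE MIXTURE-OF-EXPERTS ROUTING UNDER EXACT BATCH CAPACITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A balanced Mixture-of-Experts (MoE) router must fill an integer number of slots at every expert in every batch, using costs that are only estimated. The existing regret law for compatibility optimal transport constrains the average load alone. It says that a cost error of size $t$ causes regret $\tfrac12Qt^2+O(t^3)$, where $Q$ is the squared error left after projecting out expert prices. We prove that this law, with the same coefficient, holds for batches of $n$ tokens whose load is met exactly. For regular interfaces and cost gaps with bounded densities, the remainder is $O(t^2(|t|+n^{-1/2}\log^{3/2}n))$, uniformly from positive temperature down to hard integer assignment. No relation between batch size, temperature, and error size is required, so the law holds even when the error leaves almost every batch unchanged. Top-$k$ costs may be nonadditive. They need a lattice condition, which adds nothing to the population assumptions for top-1 routing. Examples show that this condition cannot be dropped and that the exponent $1/2$ is optimal.

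## 1 INTRODUCTION

Sparse MoE layers send each token to a few experts, and each expert has limited room. Balanced routers therefore assign a whole batch at once (Lewis et al., 2021; Kool et al., 2021). Their scores differ from the true predictive costs. How much loss does that difference cause?

Anonymous (2026) answers this question for a population model called *compatibility optimal transport* (COT). Theorem 3 of that paper gives a quadratic regret law at fixed positive temperature. Theorem 10 gives a hard-routing version, and Theorem 11 shows that the first coefficient converges to the second. All three constrain only the expected load. They also give no remainder that is uniform as the temperature vanishes.

A finite batch responds to error differently. Population boundaries move continuously, whereas an integer assignment stays fixed until several tokens can exchange slots together. In the two-expert example of Appendix F, an error $t\ll1/n$ changes no assignment with probability tending to one. Its entire regret comes from rare batches. We show that the population coefficient is nevertheless the correct one in expectation.

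Two questions organize the proof. ***Which price does a token face?*** The other tokens induce a random price for each action, and these prices concentrate around the population prices. ***How does that price react to cost error?*** Its derivative is bounded at every temperature and is almost additive over experts on average. Exact balance then cancels its contribution to regret.

**Contributions.** **(1)** A regret law at exact batch capacity, uniform in temperature and valid for arbitrarily small errors (Theorem 2, the main result). **(2)** A finite-batch form of the COT log-odds identity (Theorem 1). **(3)** An influence bound for product measures conditioned on their load (Theorem 3). **(4)** Examples that establish the batch-size exponent and the need for the lattice condition (Proposition 2).

## 2 RELATED WORK

**Regret under cost error.** The model and the capacity-projected coefficient are due to Anonymous (2026). Feng et al. (2024) study differentiability and fast plug-in rates for population allocation problems. Ziliaskopoulos et al. (2026) prove a quadratic law for linear optimization over a fixed polytope with smoothly distributed costs. Their coefficient is a sum over the edges of that polytope. Our polytope grows with $n$, so we must both identify the limiting coefficient and control the remainder uniformly.

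**Transport on random batches.** For quadratic semi-discrete transport from a Gaussian, Boïté et al. (2026) bound the bias of the batch value by $O(1/n)$. Jeon (2026) finds the sharp error of the expected batch plan and bounds the bias of batch prices by $O(\log n/n)$. That proof cancels a bias using the exact marginal constraint, an idea that also appears in our last step. Both papers concern one fixed cost. Subtracting estimates of this kind at two costs leaves an error that does not shrink with $t$, and so cannot reach $t\lesssim1/n$.

**Small-temperature transport.** Kitagawa et al. (2019) establish smoothness of the semi-discrete dual. Altschuler et al. (2022) and Delalande (2022) quantify the effect of entropy at a fixed cost. We need the response to a change of cost, uniformly in the entropy weight.

**Tools from optimization and probability.** Leave-one-out prices come from the cavity method (Mézard & Parisi, 1986). Theorem 3 is a positive-temperature analogue of integer-programming proximity (Cook et al., 1986). Its proof superposes two configurations, as in the theory of matchings (Heilmann & Lieb, 1972), and uses a classical property of weighted least squares (Ben-Tal & Teboulle, 1990). We also use the re-solving argument of online allocation (Jasin, 2014) and the random-walk smoothing of Mineka (1973).

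## 3 COMPATIBILITY TRANSPORT AT EXACT CAPACITY

**Actions and population prices.** Let $H\sim\mu$ be a state. Each action $a$ in a finite family $\mathcal A$ has a dispatch vector $g(a)\in\{0,1\}^E$, a bounded cost $C_a(H)$, and a bounded cost error $e_a(H)$. Neither needs to be additive over experts. The reference policy satisfies $\nu_a(H)\ge\nu_{\min}>0$. The target $\rho$ lies in the relative interior of $\operatorname{conv}g(\mathcal A)$.

Put $v_{ab}=g(b)-g(a)$. Let $\Lambda$ be the integer span of these vectors and $V$ their real span. We write $v^\top g$ for the vector $(v^\top g(a))_a$.

At temperature $\tau\ge0$, population COT minimizes $\mathbb E_{\mu q}C+\tau\mathbb E_\mu\mathrm{KL}(q\|\nu)$ subject to $\mathbb E_{\mu q}g=\rho$. Define

$$\Phi_\tau(t,p)=\mathbb E_\mu\operatorname{smin}_\tau(C+te+p),\qquad \operatorname{smin}_\tau(x)=-\tau\log\sum_a\nu_a\exp(-x_a/\tau),\tag{1}$$

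where $p\in\mathbb R^{\mathcal A}$ and $\operatorname{smin}_0=\min$. A population price $\alpha_\tau\in V$ maximizes $\Phi_\tau(0,\alpha^\top g)-\alpha^\top\rho$, and the maximum equals the optimal value. Write $p^\star=\alpha_\tau^\top g$. For $\tau>0$, the optimal policy is $q^\star_a\propto\nu_a\exp[-(C_a+p^\star_a)/\tau]$ (Anonymous, 2026, Theorem 1).

**Exactly balanced batches.** Draw $H_1,\dots,H_n$ independently from $\mu$, and fix an action $a_0$. For a load $\ell\in\Lambda_n:=ng(a_0)+\Lambda$, let

$$\Omega_n(\ell)=\Big\{(a_1,\dots,a_n):\sum_ig(a_i)=\ell\Big\}.$$

Given the states, the router chooses a distribution $P_t$ on $\Omega_n(\ell)$ that minimizes

$$\mathcal J_t(P)=\mathbb E_P\sum_i(C+te)_{a_i}(H_i)+\tau\,\mathrm{KL}\Big(P\,\Big\|\bigotimes_i\nu(H_i)\Big).\tag{2}$$

Every executed assignment has load exactly $\ell$. For $\tau>0$, $P_t$ is a Gibbs distribution. For $\tau=0$, it solves the integer assignment problem, with any measurable rule for ties.

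Fix loads $\ell_n\in\Lambda_n$ with $|\ell_n-n\rho|\le\sqrt n$. They are feasible for large $n$ (Lemma 2). The regret per token at load $\ell_n$ is

$$R_{n,\tau}(t)=\frac1n\,\mathbb E\big[\mathcal J_0(P_t)-\mathcal J_0(P_0)\big].$$

We write $R_{\infty,\tau}(t)$ for the corresponding regret in population COT.

**Assumptions.** Fix a compact interval $T\subset[0,\infty)$ of temperatures. If $0\notin T$, we assume nothing further and set $\varpi(x)=x$. If $0\in T$, we impose two conditions on the hard population value

$$F(t,s,p)=\mathbb E_\mu\min_a\{C_a+te_a-s\log\nu_a+p_a\}.$$

- **(S) Smoothness.** For some hard price $\alpha_0$, the function $F$ is $C^2$ near $(0,0,\alpha_0^\top g)$. We take $\varpi$ to be a concave modulus of continuity for its Hessian there, with $\varpi(x)\ge x$.
- **(L) Lattice condition.** Let $w_{ab}=\partial_{p_a}\partial_{p_b}F(0,0,\alpha_0^\top g)$ for $a\ne b$. The vectors $v_{ab}$ with $w_{ab}>0$ generate $\Lambda$ over the integers.

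Transverse routing interfaces imply (S).

**Proposition 1 (Regular interfaces).** *Let $\mu$ have a Lipschitz density $f$ on a compact smooth Riemannian manifold, and let $C,e,\log\nu$ be $C^2$. Put $D=C+\alpha_0^\top g$, and suppose that:*

1. *$\nabla(D_b-D_a)\ne0$ wherever distinct $a,b$ both minimize $D$;*
2. *$\nabla(D_b-D_a)$ and $\nabla(D_c-D_a)$ are independent wherever distinct $a,b,c$ all minimize $D$;*
3. *the minimizer is unique on the boundary of the manifold.*

*Then (S) holds with a linear modulus $\varpi$. Moreover, $w_{ab}$ is the total mass of the measure $\omega^0_{ab}$ with surface density $f/|\nabla(D_b-D_a)|$ on the interface between the cells of $a$ and $b$.*

The population theory asks that the interface vectors span $V$ over the reals. For top-1 routing this is equivalent to (L), since both say that the interface graph is connected. For top-$k$ routing, (L) holds whenever the interfaces that swap a single expert connect all experts.

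**The price seen by one token.** The log-odds identity of population COT survives exact balancing, with an error that is uniform in temperature. Below, $K,c,t_0,n_0$ are positive constants that depend only on $(\mu,C,e,\nu,g,\rho,T)$.

**Theorem 1 (Log-odds at exact capacity).** *Under the assumptions above, let $0<\tau\in T$ and $n\ge n_0$. At load $\ell_n$,*

$$\tau\log\frac{P_0(a_n=a)\,\nu_b(H_n)}{P_0(a_n=b)\,\nu_a(H_n)}=(C_b-C_a)(H_n)+\alpha_\tau^\top v_{ab}+\beta_{ab},$$

*where $\beta_{ab}$ depends only on $H_1,\dots,H_{n-1}$. For $K\sqrt{\log n/n}\le\epsilon\le c$,*

$$\Pr(|\beta_{ab}|>\epsilon)\le K\exp(-cn\epsilon^2).$$

**The regret law.** Define the capacity-projected error by

$$Q_\tau=\min_{v\in V}\big\{-y_v^\top\nabla^2\Phi_\tau(0,p^\star)\,y_v\big\},\qquad y_v=(1,v^\top g).\tag{3}$$

For $\tau>0$, put $d\omega^\tau_{ab}=\tau^{-1}q_a^\star q_b^\star\,d\mu$. Then

$$Q_\tau=\min_{v\in V}\sum_{a<b}\int(e_b-e_a+v^\top v_{ab})^2\,d\omega^\tau_{ab}.\tag{4}$$

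Under Proposition 1 this formula also holds at $\tau=0$. Thus $Q_\tau/2$ is the coefficient in Theorems 3 and 10 of Anonymous (2026).

**Theorem 2 (Regret law at exact capacity).** *Under the assumptions above, put $\delta_n=n^{-1/2}\log^{3/2}n$. For all $n\ge n_0$, $\tau\in T$, and $|t|\le t_0$,*

$$\Big|R_{n,\tau}(t)-\frac{t^2}{2}Q_\tau\Big|\le Kt^2\big\{\varpi(|t|)+\varpi(\delta_n)\big\}+K|t|\exp(-cn).\tag{5}$$

*In addition:*

1. *The last term can be omitted if $0\notin T$. It can also be omitted if the gaps $C_a-C_b-\tau\log(\nu_a/\nu_b)$, $a\ne b$, have densities bounded uniformly over $\tau\in T$.*
2. *The population regret satisfies $|R_{\infty,\tau}(t)-t^2Q_\tau/2|\le Kt^2\varpi(|t|)$. If $0\in T$, then $Q_\tau\to Q_0$ as $\tau\downarrow0$. For this part, (L) may be weakened to spanning $V$ over the reals.*

Part 2 recovers the three population results of Anonymous (2026) and makes their remainder uniform in temperature. Equation (5) extends them to exact integer capacity. In particular, when $0\in T$ and the gap densities are bounded,

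$$R_{n,\tau}(t)/t^2\longrightarrow Q_0/2\qquad\text{as }n\to\infty,\ \tau\to0,\ t\to0\ \text{ at arbitrary relative rates.}$$

Without bounded densities, the same limit holds whenever $\log(1/|t|)=o(n)$.

## 4 MECHANISM AND LIMITS OF THE LAW

**A load change has bounded influence.** Differentiating Gibbs probabilities directly produces factors of $1/\tau$. The following bound avoids them, because it does not depend on the weights at all.

**Theorem 3 (Bounded influence of the load).** *For each $z\in\Lambda$ there is a constant $K(g,z)$ with the following property. Take any $n$, any product probability measure on $\mathcal A^n$, and loads $\ell,\ell+z$ of positive probability. If $P_i^\ell$ is the law of $a_i$ conditional on load $\ell$, then*

$$\sum_{i=1}^n\|P_i^{\ell+z}-P_i^\ell\|_1\le K(g,z).$$

It follows that the price seen by a token is Lipschitz in $t$, uniformly in $n$ and $\tau$. We never need its derivative to concentrate. It is enough that the *mean* derivative is nearly of the form $v^\top g$ plus a constant. We obtain this by adding tokens one at a time, which gives a discrete heat equation in the load (Appendix E).

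**What cannot be improved.** The next proposition examines the rate, the density assumption, and condition (L).

**Proposition 2 (Limits of the law).** *Each of the following occurs at $\tau=0$.*

1. *A two-expert problem has a bounded gap density and satisfies (L) and (S) with linear $\varpi$. For even $n$, it has $\liminf_{t\downarrow0}R_{n,0}(t)/t^2\ge Q_0/2+cn^{-1/2}$.*
2. *A two-expert problem satisfies (S) and (L), but $R_{n,0}(t)/t^2\to\infty$ as $t\downarrow0$ for each even $n$.*
3. *A top-3 problem satisfies Proposition 1, its interface vectors span $V$, and $Q_0=0$. Yet $R_{n,0}(t)\ge cnt^2$ at $t=n^{-2}$ for all large $n\equiv2\pmod4$.*

By the first example, $\delta_n$ is optimal up to its logarithm. By the second, some additive term is needed when gap densities are unbounded. In the third, parity forces one token onto an action that the population optimum never uses. The population assumptions alone therefore do not imply the batch law.

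## 5 CONCLUSION

Capacity-projected error determines the expected regret of exactly balanced routing, at every temperature and for arbitrarily small cost errors. Joint actions bring one new obstruction: exchanges across interfaces must generate every integer load change. Our analysis assumes independent tokens and a loss that is additive across tokens. We have not tracked how the constants depend on the action family. We also do not treat fractional Sinkhorn plans on a finite batch, whose sampled assignments need not be balanced.

# APPENDIX

Appendix A fixes notation. Appendix B treats the population problem, and Appendix C proves the influence bound. Appendices D and E combine them to prove Theorems 1 and 2. Appendix F gives the examples.

## A NOTATION

Constants $K,c$ may change between lines and may depend on a fixed lattice vector $z$. They never depend on $n,\ell,\tau,t$. If $T=\{0\}$, we enlarge it to $[0,1]$ for Appendices B–E. We often omit the subscript $\tau$.

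| Symbol | Meaning |
|---|---|
| $\mathbf 1_a,\ \mathbf 1,\ \partial_a$ | Coordinate vector, all-ones vector, and $\partial/\partial p_a$ |
| $\sigma(x)$ | Gibbs vector $\nabla\operatorname{smin}_\tau(x)$ |
| $W_n(\ell;t)$ | Minimum of (2), with $W_n(\ell)=W_n(\ell;0)$ |
| $Y_n(\ell;t)$ | Total error $\mathbb E_{P_t}\sum_ie_{a_i}(H_i)$ |
| $\eta=\eta_n(\ell)$ | $\sqrt{\log n/n}+\lvert\ell/n-\rho\rvert$, for $n\ge2$ and $\ell\in\Lambda_n$ |

For $\tau>0$ we have $\partial_tW_n=Y_n$. With $\sigma$ evaluated at $C+te+p$,

$$\partial_t\Phi=\mathbb E\,\sigma^\top e,\qquad\partial_a\Phi=\mathbb E\sigma_a,\qquad\partial_a\partial_b\Phi=\tau^{-1}\mathbb E\sigma_a\sigma_b\quad(a\ne b).$$

In particular, $\nabla\Phi$ is globally bounded. Since $\Phi(t,p+x\mathbf 1)=\Phi(t,p)+x$, the Hessian annihilates $(0,\mathbf 1)$, and

$$-y^\top\nabla_p^2\Phi\,y=\sum_{a<b}\partial_a\partial_b\Phi\,(y_a-y_b)^2.\tag{6}$$

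The weights are nonnegative at $\tau=0$ as well, because the mass of cell $a$ increases with $p_b$.

## B POPULATION SMOOTHNESS PROOFS

### B.1 Regular interfaces

*Proof of Proposition 1.* Write the perturbed costs as $x_a^\theta=D_a+\theta^\top y_a$, where $\theta=(t,s,p-\alpha_0^\top g)$ and each $y_a$ is $C^2$. By a partition of unity, it suffices to work in a small chart around a point $h_0$. For small $\theta$, only the minimizers at $h_0$ compete in this chart. The gradient conditions hold uniformly there for all their pairs and triples.

Ties are null, so $\nabla F$ is the integral of $y_a$ over the cell of $a$, summed over $a$. Move $\theta$ by $\epsilon$. Points at which three costs are within $O(\epsilon)$ of each other have volume $O(\epsilon^2)$. Every other change of action is an exchange across one interface. The coarea formula therefore gives, as in Anonymous (2026, Appendix H.2),

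$$\nabla^2F=-\sum_{a<b}\int_{\{x_a^\theta=x_b^\theta\}}(y_b-y_a)(y_b-y_a)^\top\prod_{c\ne a,b}\mathbf 1\{x_c^\theta>x_a^\theta\}\,\frac{f\,dS}{|\nabla(x_b^\theta-x_a^\theta)|}.$$

In the chart, each hypersurface is a graph whose height and slope are Lipschitz in $\theta$. Hence every factor other than the indicators is Lipschitz in $\theta$. Along the graph, $x_c^\theta-x_a^\theta$ has gradient bounded away from zero, so each indicator changes on a set of measure $O(\epsilon)$. The Hessian is therefore Lipschitz. Setting $\theta=0$ gives $w_{ab}$ and (4). □

### B.2 Uniformity in temperature

**Lemma 1 (Uniform curvature).** *There is $r>0$ such that the following holds for every $\tau\in T$. On the box*

$$B=\{(t,p):|t|\le r,\ \|p-p^\star\|_\infty\le r\},$$

*the Hessian of $\Phi_\tau$ is bounded by $K$ and has modulus $K\varpi$. Also, $\partial_a\partial_b\Phi_\tau\ge c$ on $B$ for a set $\mathcal E$ of pairs whose vectors $v_{ab}$ generate $\Lambda$. If $0\in T$, then $Q_\tau\to Q_0$ as $\tau\downarrow0$.*

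*Proof.* Since $\rho$ is a relative interior point, the dual objective is at most $K-c|\alpha|$ on $V$. It is at least $-K$ at $\alpha=0$, so $|\alpha_\tau|\le K$. For $\tau$ bounded away from zero, the derivatives of orders one to three are bounded, and $\sigma_a\ge c$ on $B$. The claims then hold with $\mathcal E$ the set of all pairs.

For small $\tau$, let $\xi$ have independent centered standard Gumbel coordinates. The identity $\mathbb E\max_a(x_a+\xi_a)=\log\sum_a\exp x_a$ gives

$$\Phi_\tau(t,p)=\mathbb E_\xi F(t,\tau,p-\tau\xi).$$

Split this expectation with a smooth cutoff $\chi(\tau\xi)$, where $\chi$ has small support and equals one near zero. Work in a fixed neighborhood of $(0,\alpha_0^\top g)$. By (S), the part weighted by $\chi$ has a bounded Hessian with modulus $\varpi$. This Hessian converges uniformly to $\nabla^2\Phi_0$.

The other part equals

$$\mathbb E_\mu\int\big(\min_ay_a\big)\,k_\tau(C+te-\tau\log\nu+p-y)\,dy,$$

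where $k_\tau$ is $1-\chi$ times the density of $\tau\xi$. Derivatives in $(t,p)$ fall on $k_\tau$. The Gumbel density and its derivatives decay exponentially, so derivatives of this part up to order three are $O(\tau^{-3}\exp(-c/\tau))$.

By (6) and (L), the hard dual is strongly concave on $V$ near $\alpha_0$. Thus $\alpha_0$ is its unique maximizer. Since $|\Phi_\tau-\Phi_0|\le\tau\log(1/\nu_{\min})$, we get $\alpha_\tau\to\alpha_0$. Take $\mathcal E=\{\{a,b\}:w_{ab}>0\}$ and shrink $r$. Finally, the Hessians in (3) converge and are uniformly definite in $v$, so $Q_\tau\to Q_0$. □

*Proof of Theorem 2, part 2.* By Lemma 1 and (6), the dual for $C+te$ is uniformly strongly concave near $\alpha_\tau$. Its gradient at $\alpha_\tau$ is $O(|t|)$. Its maximizer therefore satisfies

$$|\alpha(t)-\alpha_\tau|\le K|t|.\tag{7}$$

By the implicit function theorem, the population value $U(t)$ is $C^2$, and $-U''(t)$ is the expression (3) evaluated at $(t,\alpha(t)^\top g)$. The minimizing $v$ is bounded, so $U''(t)=-Q_\tau+O(\varpi(|t|))$. For any optimizer $q_t$, the quantity $\mathbb E_{\mu q_t}e$ is a supergradient of $U$ and hence equals $U'(t)$. Thus

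$$R_{\infty,\tau}(t)=U(t)-tU'(t)-U(0)=-\int_0^tsU''(s)\,ds,$$

which proves the bound. Up to this point, (L) has entered the estimates only through real spanning. □

We record three consequences for $\tau>0$.

First, by (7), the curvature bounds of Lemma 1 hold for the base cost $C+se$ and its own price, with radius $r/2$, uniformly over $|s|\le t_0$.

Second, put $\pi_a=\mathbb Eq_a^\star$. If $\{a,b\}\in\mathcal E$, then

$$\pi_a\ge\partial_a\Phi(0,p^\star)-\partial_a\Phi(0,p^\star-r\mathbf 1_b)\ge c.\tag{8}$$

Third, $\|y\|_\infty\le s$ implies $\sigma_a(x+y)\le\sigma_a(x-2s\mathbf 1_a)$. For any such state-dependent $y$, summing positive parts gives

$$\mathbb E\|\sigma(C+p+y)-\sigma(C+p)\|_1\le2\sum_a\big\{\partial_a\Phi(0,p-2s\mathbf 1_a)-\partial_a\Phi(0,p)\big\}.\tag{9}$$

At $p=p^\star$ and $s\le r/2$, the right side is at most $Ks$.

## C BOUNDED INFLUENCE PROOF

*Proof of Theorem 3.* Constants here depend only on $g$ and $z$. Order the actions. Draw independent assignments $(a_i)$ and $(a_i')$ with loads $\ell+z$ and $\ell$, and condition on all unordered pairs $\{a_i,a_i'\}$.

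A *type* is a pair $j=\{a<b\}$, with vector $v_j=v_{ab}$. Let $N_j$ count the tokens of type $j$, and discard empty types. Give such a token the sign $+1$ if $a_i=b$, and $-1$ otherwise. Let $S_j$ be the sum of the signs of type $j$.

Exchanging $a_i$ and $a_i'$ preserves the product weight. The signs are therefore uniform subject to

$$\sum_jS_jv_j=z.\tag{10}$$

Write $m_j$ for the mean of $S_j$ under this conditional law. Each sign of type $j$ has mean $m_j/N_j$. The sum in the theorem is thus at most $2\sum_j|m_j|$, averaged over the unordered pairs. It suffices to prove $|m_j|\le K$ whenever (10) is feasible.

Scan the types in decreasing order of $N_j$, keeping a type when its vector is independent of those already kept. Call the kept set $I$. For each $j\notin I$ there is an integer relation $\sum_l\gamma^j_lv_l=0$ with $\gamma_j^j\ge1$, supported on $\{j\}\cup\{l\in I:N_l\ge N_j\}$. Only finitely many sets of vectors can occur, so we may take $|\gamma^j|\le K$.

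**Step 1: $\mathbb ES_j^2\le KN_j$ for every $j$.** Consider the integer solutions of (10) in a given orthant and with given parities. Order them coordinatewise by absolute value. There are finitely many minimal elements, since this holds for every subset of $\mathbb N^d$ (Dickson's lemma). Any attainable $S$ dominates one of them. Hence some attainable solution $S^0$ has $|S^0|\le K$.

For a small constant $\epsilon$, consider the points

$$S^0+2\sum_{j\notin I}k_j\gamma^j,\qquad k_j\in\mathbb Z,\quad|k_j|\le\epsilon\sqrt{N_j}.$$

They are distinct solutions of (10) with the correct parities, and there are at least $c\prod_{j\notin I}\sqrt{N_j}$ of them. Coordinate $l$ differs from $S^0_l$ only if $N_l\ge\epsilon^{-2}$, and then by at most $K\epsilon\sqrt{N_l}$. For small $\epsilon$, every coordinate therefore satisfies $|S_l|\le\min(N_l,K\sqrt{N_l})$.

Let $\Pr_0$ be the law of unconditioned fair signs. By Stirling's formula, each of these points has probability at least $c\prod_lN_l^{-1/2}$. Hence

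$$\Pr\nolimits_0\{(10)\}\ge c\prod_{l\in I}N_l^{-1/2}.$$

For the upper bound, note that under (10) the coordinates outside $I$ determine those in $I$. Also, $\mathbb E_0S_l^2=N_l$ and $\sup_s(1+s^2/N_l)\Pr_0(S_l=s)\le KN_l^{-1/2}$. Conditioning on the coordinates outside $I$ gives

$$\mathbb E_0\big[(S_j^2/N_j)\mathbf 1\{(10)\}\big]\le K\prod_{l\in I}N_l^{-1/2}.$$

Dividing the two estimates proves Step 1.

**Step 2: for $j\notin I$,**

$$\Big|\sum_l\gamma_l^jm_l/N_l\Big|\le K/N_j.\tag{11}$$

This is immediate for bounded $N_j$, since $|m_l|\le N_l$. Otherwise, choose $|\gamma^j_l|$ distinct tokens of each type $l$. For a chosen token $i$ of type $l(i)$, put $\zeta_i=\operatorname{sign}\gamma^j_{l(i)}$. The chosen signs equal $(\zeta_i)$ with the same probability as they equal $(-\zeta_i)$, because flipping between these patterns preserves (10).

Given $S$, the chosen signs are sampled without replacement within each type. Every type involved has $N_l\ge N_j$. With $x_l=S_l/N_l$, the two conditional probabilities are therefore

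$$\prod_i\frac{1\pm\zeta_ix_{l(i)}}2+O(1/N_j).$$

Subtract them and take expectations. The linear term is a fixed multiple of $\sum_l\gamma_l^j\mathbb Ex_l$. The higher terms are bounded by $K\sum_{l:\gamma^j_l\ne0}\mathbb Ex_l^2$, which is at most $K/N_j$ by Step 1. This proves (11).

**Step 3: conclusion.** Choose $\lambda$ in the span of the $v_j$ so that $\lambda^\top v_l=m_l/N_l$ for $l\in I$. Put $u_j=N_j\lambda^\top v_j$. Subtracting $\sum_l\gamma^j_l\lambda^\top v_l=0$ inside (11) gives $m_j=u_j+O(1)$ for every $j$. Since $\sum_jm_jv_j=z$, the vector $y=\sum_ju_jv_j$ is bounded.

Let $A$ be the full-row-rank matrix with columns $v_j$, written in a basis of their span. Let $N=\operatorname{diag}(N_j)$. Then $u=NA^\top(ANA^\top)^{-1}y$. Cramer's rule and the Cauchy–Binet formula express this vector as a convex combination of the basic solutions $A_J^{-1}y$, padded with zeros (Ben-Tal & Teboulle, 1990). Here $J$ ranges over the invertible column subsets, with weights proportional to $\det(A_J)^2\prod_{j\in J}N_j$. The basic solutions are bounded independently of $N$. Hence $u$ and $m$ are bounded. □

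## D BATCH PRICE PROOFS

In this appendix $\tau>0$ and $\alpha=\alpha_\tau$. Statements involving $\eta$ hold when $\eta$ is below a small constant.

### D.1 Feasibility and the batch value

**Lemma 2 (Feasible loads).** *There are $r_1>0$ and $n_1$ such that $\Omega_n(\ell)\ne\emptyset$ whenever $n\ge n_1$, $\ell\in\Lambda_n$, and $|\ell/n-\rho|\le r_1$.*

*Proof.* Write $\ell/n=\sum_ax_ag(a)$ with $\sum_ax_a=1$ and all $x_a\ge c$. The residual $(n,\ell)-\sum_a\lfloor nx_a\rfloor(1,g(a))$ is a bounded element of the group generated by the vectors $(1,g(a))$. It is therefore an integer combination of them with bounded coefficients. Adding these coefficients to $\lfloor nx_a\rfloor$ gives nonnegative action counts for large $n$. □

**Lemma 3 (Cost of exact balance).** $\ \mathbb EW_n(\ell)+\alpha^\top\ell\le n\Phi(0,p^\star)+Kn\eta^2$.

*Proof.* Let $\mathcal V(\rho')$ be the population value at target $\rho'$. By Lemma 1 and concavity, moving the price by $x\in V$ lowers the dual objective for $\rho$ by at least $c\min(|x|^2,|x|)$. Maximizing the dual for $\rho'$ gives, after shrinking $r_1$,

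$$\mathcal V(\rho')\le\Phi(0,p^\star)-\alpha^\top\rho'+K|\rho'-\rho|^2\qquad(\rho'\in\rho+V,\ |\rho'-\rho|\le r_1).\tag{12}$$

Now route the tokens sequentially. When $m$ tokens and load $m\rho_m$ remain, use the population optimum for target $\rho_m$ on the next token. Starting from $\rho_n=\ell/n$,

$$\rho_{m-1}=\rho_m+\frac{\rho_m-g(a)}{m-1}.$$

This is a martingale as $m$ decreases. Stop at the first index $\kappa$ for which $\kappa=n_1$ or $|\rho_\kappa-\rho_n|>r_1/4$. For large $n_1$, Lemma 2 lets us complete the assignment deterministically, adding at most $K\kappa$ to (2).

The stopped martingale $\bar\rho_m=\rho_{\max(m,\kappa)}$ has mean $\rho_n$ and satisfies $\mathbb E|\bar\rho_m-\rho_n|^2\le K/m$. Chebyshev's inequality gives $\Pr(\kappa\ge m)\le K/m$, so $\mathbb E\kappa\le K\log n$. By the chain rule for relative entropy,

$$\mathbb EW_n(\ell)\le\sum_{m=1}^n\mathbb E\mathcal V(\bar\rho_m)+K\mathbb E\kappa.$$

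Apply (12) and sum over $m$. □

### D.2 Concentration of prices

For measurable $\psi$ with $|\psi_a|\le1$, write $A_\ell(\psi)=n^{-1}\mathbb E_{P_0}\sum_i\psi_{a_i}(H_i)$, where $P_0$ is taken at load $\ell$.

**Lemma 4 (Batch averages).** *For $\epsilon\ge K\eta$,*

$$\Pr\big(|A_\ell(\psi)-\mathbb E_{\mu q^\star}\psi|>\epsilon\big)\le2\exp(-cn\epsilon^2).$$

*Proof.* Let $W^s$ be the batch value for cost $C+s\psi$, with $0<s\le r/2$. Add the price term and drop the load constraint. Concavity of $\operatorname{smin}$ and (9) then give

$$\mathbb EW^s+\alpha^\top\ell\ge n\,\mathbb E\operatorname{smin}(C+p^\star+s\psi)\ge n\big\{\Phi(0,p^\star)+s\,\mathbb E_{\mu q^\star}\psi-Ks^2\big\}.$$

Since $P_0$ is feasible for the perturbed problem, $W^s\le W_n(\ell)+snA_\ell(\psi)$. Lemma 3 with $s=\eta$ yields $\mathbb EA_\ell(\psi)\ge\mathbb E_{\mu q^\star}\psi-K\eta$. Replacing $\psi$ by $-\psi$ gives the matching upper bound.

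Conditional on $a_i=a$, the other tokens follow their own Gibbs law at load $\ell-g(a)$. This is a conditioned product measure that does not depend on $H_i$. By Theorem 3, their expected total of $\psi$ varies by at most $K$ with $a$. Changing $H_i$ therefore changes $A_\ell(\psi)$ by at most $K/n$. The bounded-differences inequality (McDiarmid, 1989) completes the proof. □

**Lemma 5 (Load increments).** *For fixed $z\in\Lambda$ and $K\eta\le\epsilon\le r$,*

$$\Pr\big(|W_n(\ell+z)-W_n(\ell)+\alpha^\top z|>\epsilon\big)\le K\exp(-cn\epsilon^2).$$

*Proof.* The vectors from $\mathcal E$ generate $\Lambda$. By telescoping and a union bound, we may assume $z=v_{ab}$ with $\{a,b\}\in\mathcal E$.

Let $Z(\ell)$ be the probability of load $\ell$ under $\bigotimes_iq^\star(H_i)$, and define $Z_{-i}$ in the same way without token $i$. Then

$$-\tau\log Z(\ell)=W_n(\ell)+\alpha^\top\ell-\sum_i\operatorname{smin}(C(H_i)+p^\star).$$

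Put $q'=\sigma(C+p^\star-\epsilon\mathbf 1_b)$, so that $q_a^\star q_b'=\exp(\epsilon/\tau)\,q_b^\star q_a'$. Take the test functions $\psi=q_b'\mathbf 1_a$ and $\psi'=q_a'\mathbf 1_b$. Since $\ell+z-g(b)=\ell-g(a)$,

$$Z(\ell)A_\ell(\psi)=\frac1n\sum_i(q_a^\star q_b')(H_i)\,Z_{-i}(\ell-g(a))=\exp(\epsilon/\tau)\,Z(\ell+z)A_{\ell+z}(\psi').$$

These quantities are positive by Lemma 2. The population means of the two test functions differ by

$$\mathbb E(q_a^\star q_b'-q_b^\star q_a')=\mathbb E(q_a^\star-q_a')=\partial_a\Phi(0,p^\star)-\partial_a\Phi(0,p^\star-\epsilon\mathbf 1_b)\ge c\epsilon.$$

By Lemma 4, $A_\ell(\psi)\ge A_{\ell+z}(\psi')$ outside an event of probability $K\exp(-cn\epsilon^2)$. In that case $Z(\ell)\le\exp(\epsilon/\tau)Z(\ell+z)$, which says

$$W_n(\ell+z)-W_n(\ell)+\alpha^\top z\le\epsilon.$$

For the opposite inequality, exchange $a$ and $b$ and start from $\ell+z$. □

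*Proof of Theorem 1.* Define the leave-one-out prices

$$p_a(t)=W_{n-1}(\ell-g(a);t)-W_{n-1}(\ell-g(a_0);t)+p^\star_{a_0}.\tag{13}$$

They depend only on $H_1,\dots,H_{n-1}$. Summing the Gibbs weights over the first $n-1$ actions shows that

$$P_t(a_n=a)=\sigma_a\big(C(H_n)+te(H_n)+p(t)\big).\tag{14}$$

Lemma 5 gives

$$\Pr(\|p(0)-p^\star\|_\infty>\epsilon)\le K\exp(-cn\epsilon^2)\qquad(K\eta\le\epsilon\le r).\tag{15}$$

Taking ratios in (14) at $t=0$ and $\ell=\ell_n$ proves the theorem. □

We will need two more bounds. The first follows by integrating (15). The second follows from $\partial_tW_{n-1}=Y_{n-1}$ and Theorem 3:

$$\mathbb E\min(\|p(0)-p^\star\|_\infty,r)\le K\eta,\qquad\|\dot p(t)\|_\infty\le K.\tag{16}$$

## E REGRET LAW PROOF

### E.1 The mean price response is almost additive

Let $\Delta_z\varphi(\ell)=\varphi(\ell+z)-\varphi(\ell)$. We continue to assume $\tau>0$.

**Lemma 6 (Second differences).** *Fix $z,z'\in\Lambda$. For $|s|\le t_0$, put $\varphi_n(\ell)=\mathbb EY_n(\ell;s)$. If $n$ is large and $|\ell-n\rho|\le2\sqrt n$, then*

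$$|\Delta_z\Delta_{z'}\varphi_n(\ell)|\le K\delta_n.$$

*Proof.* The curvature bounds hold uniformly for the base costs $C+se$, and so do the results of Appendix D. We may therefore assume $s=0$. Conditioning on the last action and using (14),

$$\varphi_n(\ell)=\mathbb E\Big[\partial_t\Phi(0,p(0))+\sum_a\partial_a\Phi(0,p(0))\,Y_{n-1}(\ell-g(a);0)\Big].$$

By Lemma 1 and (16), $\mathbb E|\nabla\Phi(0,p(0))-\nabla\Phi(0,p^\star)|\le K\eta$. The weights $\partial_a\Phi$ sum to one. By Theorem 3, the values $Y_{n-1}(\ell-g(a);0)$ differ from each other by at most $K$. With $\bar e=\mathbb E_{\mu q^\star}e$, we obtain

$$\varphi_n(\ell)=\bar e+\sum_a\pi_a\varphi_{n-1}(\ell-g(a))+\theta_n(\ell),\qquad|\theta_n(\ell)|\le K\eta_n(\ell),\tag{17}$$

whenever $\eta_n(\ell)$ is small.

Let $X_j$ be the random walk that starts at zero and takes the step $g(a)$ with probability $\pi_a$. Its mean step is $\rho$. Iterate (17) for $m=\lfloor c_1n\rfloor$ steps, with $c_1$ so small that (17) applies at every load visited:

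$$\varphi_n(\ell)=m\bar e+\mathbb E\varphi_{n-m}(\ell-X_m)+\sum_{j<m}\mathbb E\theta_{n-j}(\ell-X_j).\tag{18}$$

Let $\mu_j$ be the law of $X_j$. We claim that

$$\|\Delta_z\mu_j\|_1\le K(j+1)^{-1/2},\qquad\|\Delta_z\Delta_{z'}\mu_j\|_1\le K(j+1)^{-1}.\tag{19}$$

For the first bound, telescoping reduces to $z=v_{ab}$ with $\{a,b\}\in\mathcal E$. By (8), each step is, with a fixed positive probability, a fair choice between $g(a)$ and $g(b)$. Condition on the number $N$ of such steps and on all other steps. Translation by $z$ then shifts a $\mathrm{Bin}(N,1/2)$ variable by one, which changes its law by at most $K(N+1)^{-1/2}$. Averaging over $N$ proves the first bound. For the second, split the walk into two halves and apply one difference to each.

Now apply $\Delta_z\Delta_{z'}$ to (18). In the middle term, place one difference on $\varphi_{n-m}$, where Theorem 3 bounds it, and the other on $\mu_m$. This contributes $O(n^{-1/2})$.

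Split $\theta_{n-j}$ into its restriction to loads within $K\sqrt{n\log n}$ of $(n-j)\rho$ and a bounded remainder. The restriction is $O(\sqrt{\log n/n})$, so by (19) it contributes $O(\sqrt{\log n/n}/(j+1))$. By Hoeffding's inequality, the remainder is evaluated at a nonzero value with probability $O(n^{-2})$. Summing over $j$ gives $K\delta_n$. □

Apply Lemma 6 to $\varphi_{n-1}$ near $\ell_n$. Choose an integer basis of $\Lambda$, which is also a basis of $V$. Take the affine function that agrees with $\varphi_{n-1}$ at $\ell_n-g(a_0)$ and at its translates by the basis vectors. Telescoping shows that the two functions agree within $K\delta_n$ at every $\ell_n-g(a)$. By (13), $\mathbb E\dot p(s)$ is thus within $K\delta_n$ of the subspace $\{u^\top g+x\mathbf 1:u\in V,\ x\in\mathbb R\}$. Integrating over $s$ gives

$$\mathbb E[p(t)-p(0)]=u^\top g+x\mathbf 1+O(|t|\delta_n)\tag{20}$$

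for some $u\in V$ and $x\in\mathbb R$.

### E.2 Cancellation by exact balance

*Proof of Theorem 2, Equation (5) and part 1.* First let $\tau>0$, and work at load $\ell_n$. Put

$$M=\nabla^2\Phi(0,p^\star),\qquad d=\mathbb E\nabla\Phi(t,p(t))-\mathbb E\nabla\Phi(0,p(0)).$$

Let $\mathcal G$ be the event $\|p(0)-p^\star\|_\infty\le r/2$. By (15), $\Pr(\mathcal G^c)\le K\exp(-cn)$. On $\mathcal G$, (16) keeps the segment from $(0,p(0))$ to $(t,p(t))$ inside $B$ when $t_0$ is small. There, Lemma 1 gives

$$\nabla\Phi(t,p(t))-\nabla\Phi(0,p(0))=M\big(t,\,p(t)-p(0)\big)+O\Big(|t|\,\varpi\big(K|t|+\|p(0)-p^\star\|_\infty\big)\Big).$$

Off $\mathcal G$, the left side is $O(1)$ and the term involving $M$ is $O(|t|)$. Take expectations, using (16), the concavity of $\varpi$, (20), and $M(0,\mathbf 1)=0$. This yields

$$d=M(t,u^\top g)+O(\varepsilon(t)),\qquad\varepsilon(t)=|t|\{\varpi(|t|)+\varpi(\delta_n)\}+\exp(-cn).\tag{21}$$

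Let $y=(1,v^\top g)$ attain (3). It is uniformly bounded. The normal equations give $y^\top M(0,u^\top g)=0$ for all $u\in V$, and hence $y^\top M(1,0)=-Q_\tau$. Therefore

$$y^\top d=-tQ_\tau+O(\varepsilon(t)).$$

We can also compute $y^\top d$ exactly. By (14) and exchangeability of the tokens, for every $t$,

$$\mathbb E\,\partial_t\Phi(t,p(t))=\frac1n\mathbb EY_n(\ell_n;t),\qquad\sum_ag(a)\,\mathbb E\,\partial_a\Phi(t,p(t))=\frac{\ell_n}n.$$

The second expression does not depend on $t$, so the price coordinates contribute nothing to $y^\top d$. Consequently,

$$\frac1n\mathbb E[Y_n(\ell_n;t)-Y_n(\ell_n;0)]=-tQ_\tau+O(\varepsilon(t)).$$

Since $\mathcal J_0(P_t)=W_n(\ell_n;t)-tY_n(\ell_n;t)$ and $\partial_tW_n=Y_n$,

$$R_{n,\tau}(t)=\frac1n\int_0^t\mathbb E[Y_n(\ell_n;s)-Y_n(\ell_n;t)]\,ds=\frac{t^2}2Q_\tau+O(|t|\varepsilon(t)).$$

This is (5).

**Removing the exponential term.** Suppose the gap densities are bounded, and put $x=C-\tau\log\nu+p$. Since $\sigma_a\sigma_b\le\exp(-|x_a-x_b|/\tau)$, we have $\partial_a\partial_b\Phi(0,p)\le K$ for every $p$ and $a\ne b$. The same bound is immediate when $0\notin T$. By (6), (9), and (16),

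$$|\nabla\Phi(t,p(t))-\nabla\Phi(0,p(0))|\le K|t|$$

also holds off $\mathcal G$. The exponential term in (21) thus gains a factor $|t|$ and is absorbed by $|t|\varpi(\delta_n)$.

**Hard routing.** Neither $R_{n,0}$ nor $Q_0$ depends on $\nu$, so we may replace $\nu$ by the uniform policy. This preserves (S) and (L), and the density condition then involves only $C_a-C_b$.

Fix $n$ and let $\tau\downarrow0$. The values $W_n$ converge, and $P_t$ converges to the uniform distribution on optimal assignments. Bounded convergence and $Q_\tau\to Q_0$ prove both bounds for this tie rule.

To handle other tie rules, let $0<t'<t$. Take optimal assignments at $t'$ and $t$, with total true costs $L',L$ and total errors $Y',Y$. Then

$$L'+t'Y'\le L+t'Y,\qquad L+tY\le L'+tY'.$$

Multiplying by $t$ and $t'$ respectively and adding gives $L'\le L$. The regret of any tie rule at $t$ therefore lies between the regrets of the uniform rule just below and just above $t$. Our bounds are continuous in $t$, so they hold for every tie rule after decreasing $t_0$. Negative $t$ is symmetric. □

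## F EXAMPLES

### F.1 Two experts

*Proof of Proposition 2, parts 1 and 2.* Let $C_1=e_1=0$. Let $C_2=u$ have an almost everywhere continuous, symmetric density $f$ on $[-1,1]$, with distribution function $G$. Let $e_2$ be an independent fair sign. Take uniform $\nu$, $n=2m$, and $m$ slots per expert. If $f$ is positive and Lipschitz near zero, then (L) holds, (S) holds with linear $\varpi$, and $Q_0=f(0)$.

Expert 2 receives the $m$ smallest values of $u$. The spacing $u_{(m+1)}-u_{(m)}$ has density

$$h(s)=\frac{n!}{(m-1)!^2}\int G(u)^{m-1}\{1-G(u+s)\}^{m-1}f(u)f(u+s)\,du.$$

In particular, $h(0)=n\,\mathbb Ef(U_n)$, where $U_n$ is the median of $n-1$ draws.

Suppose the spacing is below $2t$ and the two tokens have signs $+1,-1$ in that order. Then the assignment changes, and its cost rises by at least the spacing. Hence

$$R_{n,0}(t)\ge\frac1{4n}\int_0^{2t}s\,h(s)\,ds.$$

Fatou's lemma gives $\liminf_{s\downarrow0}h(s)\ge h(0)$, so

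$$\liminf_{t\downarrow0}R_{n,0}(t)/t^2\ge\tfrac12\mathbb Ef(U_n).$$

For part 1, take $f(u)=(1+|u|)/3$. The density of $U_n$ is $O(\sqrt n)$, so $\mathbb Ef(U_n)-f(0)=\mathbb E|U_n|/3\ge cn^{-1/2}$. For part 2, take $f(u)$ proportional to $\big||u|-\tfrac12\big|^{-1/2}$. Then $f^2$ is not integrable near $1/2$, and $\mathbb Ef(U_n)=\infty$. □

In part 1 we also have $h\le n\|f\|_\infty$. Any change of assignment requires a spacing of at most $2|t|$, so it has probability $O(n|t|)$. This is the rare-exchange regime described in Section 1.

### F.2 A parity obstruction

*Proof of Proposition 2, part 3.* Use six experts and dispatch vectors $(x,\mathbf 1-x)$ with $x\in\{0,1\}^3$. The actions are the four *even* vectors $000,110,101,011$ and the vector $\ast=100$. Let $H$ be uniform on $[0,1]$, and let $\nu$ be uniform.

Choose smooth costs in $[0,1]$ for the even actions. Let their cells be four consecutive intervals of length $1/4$, with transverse two-action ties at the three interior endpoints and no other ties for the minimum. Make all four costs constant on an open interval $J$ inside the first cell.

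Fix two points $h_1,h_2\in J$. Choose a smooth $C_\ast$ that equals $2+(h-h_j)^2$ near $h_j$, exceeds $2$ at all other points, and is at least $4$ outside $J$. Let $e$ vanish on the even actions. Let $e_\ast\in[0,1]$ be smooth, equal to $0$ near $h_1$ and to $1$ near $h_2$.

The target $x$-load is $(\tfrac12,\tfrac12,\tfrac12)$, and zero prices are optimal. Proposition 1 applies, the three interface vectors span $V$, and $Q_0=0$.

Take $n\equiv2\pmod4$ and $\ell_n=n\rho$. The coordinates of the $x$-load have odd sum, so every feasible assignment uses $\ast$. It also uses $011$, since all other actions satisfy $x_1\ge x_2+x_3$. Replacing $(\ast,\ast,011)$ by $(110,101,000)$ preserves the load and lowers the cost from at least $4$ to at most $3$. For $t\ge0$, every optimum therefore uses $\ast$ exactly once.

Set $t=n^{-2}$. Consider the event that some token is within $1/(4n)$ of $h_2$, while the nearest token to $h_1$ is at a distance in $[1/(2n),1/n)$. Its probability is bounded below for large $n$.

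On this event, the token using $\ast$ lies in $J$ for both the true and the perturbed costs. Otherwise, exchanging its action with that of the token nearest $h_1$ would lower the cost. The even costs are constant on $J$, so the optimal cost of the remaining tokens does not depend on which token in $J$ uses $\ast$.

The true optimum thus gives $\ast$ to the token nearest $h_2$. The perturbed optimum gives it to the token nearest $h_1$. The true total cost rises by at least $(\tfrac14-\tfrac1{16})n^{-2}$. Hence $R_{n,0}(t)\ge cn^{-3}=cnt^2$. □
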